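# Certifiable Sample Complexity of Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

The amount of data needed to learn a Markov chain (MC) depends on the chain, which the learner does not know. Talyansky proposed to calculate lower bounds on this amount from the training sequence itself. We determine how large such a bound can be.

Suppose that the MC is ergodic and has $n$ states, the training sequence has length $l$, and the bound must be correct for every MC with a fixed high confidence. Consider the number of steps needed to distinguish the MC from each MC that differs from it by at least $\epsilon$ in some transition probability. No bound on this number exceeds $O(nl/\epsilon^2)$, except with small probability.

Our main result is that this ceiling is attained, for large $n$, small $\epsilon$ and $l\ge C\ln^7n$. The example is a biased random walk on a binary tree. For a memoryless source the ceiling drops to $O((n+l\sqrt n)/\epsilon^2)$. We also find the exact order for local learning and, when $l\ge Cn$, for stationary edge probabilities.

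The proof rests on a test that parses the training sequence into a branching process. For large $l$, the test accepts a suitable tree walk and rejects every MC with fewer than $\exp(cl^{1/7})$ states, each with probability at least $3/4$. In contrast, $l$ independent samples cannot certify more than $O(l^2)$ possible values.

## Abbreviations and Notations

- $M=(V,\iota,Q)$ — a MC with state set $V$, initial probabilities $\iota$ and transition matrix $Q$
- $\sigma[u]$, $\sigma(u,v)$ — stationary state and edge probabilities
- $n$, $l$ — the number of states and the length of the training sequence
- $\epsilon$, $\delta$ — the accuracy and the error probability of the learning task
- $\alpha$ — the error probability of the lower bound
- $L$ — the effective length $l/\ln(1/\alpha)$
- $SD$, $SL$ — the sample complexities of distinguishing and of local learning
- $P_x$ — probability for the MC started at state $x$
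- $c$, $C$ — positive absolute constants, which may change from line to line

# 1 Introduction

This paper makes three contributions:

- It gives a ceiling on all sample complexity lower bounds that are calculated from a training sequence.
- It constructs bounds that are valid for every MC and that reach the ceiling, up to a constant factor, on explicit examples.
- It shows that for transition probabilities the ceiling cannot be reached on a memoryless source, or from a very short sequence.

A designer who has observed $l$ steps of an unknown *concept MC* may suspect that far more data is needed. Talyansky [12] suggested confirming this suspicion with the data at hand. He bounded the sample complexity of an individual MC by perturbing two of its edges, and then replaced the unknown quantities by estimates. We call any lower bound obtained from the training sequence an *empirical bound*, and ask how far beyond $l$ it can go.

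Table 1.1 gives the answer. The distinguishing task is to tell the concept MC from a given MC at distance at least $\epsilon$. The local learning task is to learn a MC whose transition probabilities are known in advance up to a factor of two.

| | Transition probabilities | Stationary edge probabilities |
|---|---|---|
| Distinguishing | $nL\,\epsilon^{-2}\ln(1/\delta)$ | $L\,(n+\epsilon^{-2})\ln(1/\delta)$ |
| Local learning | $nL\,\epsilon^{-2}\ln(n/\delta)$ | $L\,\epsilon^{-2}\ln(1/\delta)$ |

*Table 1.1: The order of the largest empirical bound, for $\alpha,\delta\le1/16$.*

Each entry is a ceiling whenever $L\ge1$ (Theorem 5.3.2). For large $n$ and small $\epsilon$, the left column is attained when $L\ge C\ln^7n$, and the right column when $L\ge Cn$ (Theorem 7.3.1).

**Example: a stack.** Consider a MC that pushes a random bit onto a stack or pops one, with a slight preference for popping. Its states form a binary tree. A training sequence meets only a few leaves, so one might expect that a much smaller MC can imitate it. Two observable facts exclude this:

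1. The sequence often makes several choices at the same state. This shows that the choices are random.
2. It leaves each state by the edge through which it came. This shows that different branches do not merge.

Together these facts force the number of states to double at each level. A constant number of visits to the leaves in $l$ steps then proves that there are $\Omega(n)$ states of *total* stationary probability $O(1/l)$. For $l=n$ and fixed $\epsilon,\delta,\alpha$, the certified sample complexity is of order $n^2$. On a memoryless source, no empirical bound for distinguishing transition probabilities passes order $n^{3/2}$ (Theorem 8.0.1).

Section 2 reviews earlier work, Section 3 states the problem, and Section 4 collects standard tools. The ceilings, which are the easier half, are proved in Section 5. Section 6 contains the main construction, and Section 7 derives the matching bounds. Section 8 treats memoryless sources and short sequences.

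# 2 Related Work

## 2.1 Bounds in terms of the concept MC

Hao, Orlitsky and Pichapati [5] and Wolfer and Kontorovich [15] give minimax bounds for learning transition matrices. Sethi et al. [11] give instance-dependent lower bounds for sequential testing. These bounds involve parameters of the concept MC, such as its stationary probabilities, so a learner cannot evaluate them.

## 2.2 Bounds calculated from the training sequence

The closest work is that of Talyansky [12, Chapters 6 and 7]. We take from it the question, the two distances, the two-edge perturbations and the reduction from learning to distinguishing.

The practical bound of [12, Theorem 7.1.5] is a quotient. For a perturbation of size $\epsilon$, its numerator is $O(\epsilon^{-2}\ln(1/\delta))$. Its denominator is at least the guaranteed error of the learned stationary edge probabilities. When this error is at least $1/l$, the resolution of edge frequencies, the bound is $O(l\epsilon^{-2}\ln(1/\delta))$. For transition probabilities and fixed $\alpha$, we gain a factor of order $n$ on our example and show that no more can be gained for distinguishing.

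Hsu et al. [7] and Wolfer and Kontorovich [14] construct empirical confidence intervals for mixing parameters and for the least stationary probability. These intervals are built from an estimate of each row of $Q$, so they are intended for sequences that visit every state. Our sequence may miss almost all states.

## 2.3 One-sided inference

Bahadur and Savage [1] used a contamination too rare to be observed to limit what can be inferred from a sample. Lemma 5.1.1 applies this idea. Donoho [3] showed that one-sided confidence bounds may exist when two-sided ones do not. Mao and Lindsay [9] study such bounds for the number of classes in a population. Orlitsky, Suresh and Wu [10] show that the number of unseen species can be predicted a logarithmic factor beyond the sample size. These works concern independent samples.

## 2.4 The size of a tree or a graph

Knuth [8] estimates the size of a tree by multiplying the degrees along a random descent. There the tree structure is given and the degrees are visible. We use a similar product over levels, but both the structure and the degrees have to be verified against an arbitrary MC. For this we use collision statistics, as in Goldreich and Ron [4], and the correspondence between walks and branching processes, which goes back to Harris [6].

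Ben-Hamou, Oliveira and Peres [2] estimate the number of vertices of a regular graph from $O(t_{\rm rel}^{3/4}\sqrt n)$ random walk steps, where $t_{\rm rel}$ is the relaxation time. They show that this is optimal in the worst case. Our test gives only a one-sided guarantee, but on our example it needs just $O(\ln^7n)$ steps.

# 3 Problem Statement

All MCs are ergodic and have at least two states. A sequence of length $m$ is $s=(s_0,\dots,s_m)$. A *loop* is a step from a state to itself. Throughout, $\alpha,\delta\in(0,1/16]$ and $\epsilon\in(0,1/2)$. With $\sigma(u,v)=\sigma[u]Q(u,v)$, let
$$dist_Q(M,M_1)=\max_{u,v}|Q(u,v)-Q_1(u,v)|,\qquad dist_\sigma(M,M_1)=\max_{u,v}|\sigma(u,v)-\sigma_1(u,v)|.$$

Two MCs are *distinguishable at length $m$* if some decision function on sequences of length $m$ has error probability at most $\delta$ under equal priors. In the next two definitions $*$ stands for $Q$ or $\sigma$.

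**Definition 3.0.1** $SD_*(M)$ is the least $m$ such that $M=(V,\iota,Q)$ is distinguishable at length $m$ from each $M_1=(V,\iota,Q_1)$ with $dist_*(M,M_1)\ge\epsilon$.

This is the best lower bound that the comparison of $M$ with a single perturbation can give. The next quantity requires one learning function to handle all nearby MCs at once.

**Definition 3.0.2** Let $\mathcal N(M)$ be the set of MCs $(V,\iota,Q_1)$ with $Q/2\le Q_1\le2Q$ entrywise. $SL_*(M)$ is the least $m$ for which some learning function $LA$, on sequences of length $m$, satisfies
$$P_{M_1}\big(dist_*(LA(s),M_1)<\epsilon/2\big)\ge1-\delta\quad\text{for all }M_1\in\mathcal N(M).$$

**Definition 3.0.3** Let $SC$ be one of $SD_Q,SL_Q,SD_\sigma,SL_\sigma$. An *empirical bound* on $SC$ is a function $B:V^{l+1}\to[0,\infty)$ such that
$$P_M\big(B(s)>SC(M)\big)\le\alpha\quad\text{for every MC }M\text{ on }V.$$

**Problem 1** Find the largest $b$ for which there are an empirical bound $B$ and a MC $M$ with $P_M(B(s)\ge b)\ge1/2$.

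# 4 Mathematical and Information Theory Background

## 4.1 Distinguishing distributions

Let $KL$ denote the Kullback–Leibler divergence. The least error probability in distinguishing $P_0$ from $P_1$ under equal priors is $\frac12\sum_s\min\{P_0(s),P_1(s)\}$. This is at least $\frac14e^{-KL(P_0\|P_1)}$ [13, Lemma 2.6]. Since $\delta\le1/16$, distinguishability implies
$$KL(P_0\|P_1)\ge\tfrac12\ln(1/\delta).\tag{4.1}$$
For every event $A$, the data-processing inequality gives
$$KL(P_1\|P_0)\ge P_1(A)\ln\frac1{P_0(A)}-\ln2.\tag{4.2}$$

Let $N_u(m)$ be the number of times $t<m$ with $s_t=u$. Suppose that $M_0$ and $M_1$ differ only in row $u$. By the chain rule and the bound of $KL$ by $\chi^2$, their laws on sequences of length $m$ satisfy
$$KL(P_{M_0}\|P_{M_1})\le E_{M_0}[N_u(m)]\sum_v\frac{(Q_0(u,v)-Q_1(u,v))^2}{Q_1(u,v)}.\tag{4.3}$$

## 4.2 Two reductions

**Lemma 4.2.1** (compare [12, Theorem 5.2.1]) If $M_1\in\mathcal N(M)$ and $dist_*(M,M_1)\ge\epsilon$, then $M$ and $M_1$ are distinguishable at length $SL_*(M)$.

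**Proof** Decide for $M$ exactly when the learned MC is at distance less than $\epsilon/2$ from $M$, and apply the triangle inequality. ∎

**Lemma 4.2.2** Suppose that each of $k$ successive events has conditional probability at most $1/4$ given the past. Then at least half of them occur with probability at most $e^{-k/8}$.

**Proof** The number that occur is stochastically dominated by a binomial variable with parameters $k$ and $1/4$. Apply Hoeffding's inequality. ∎

# 5 Ceilings on Empirical Bounds

## 5.1 Unobserved jumps

A training sequence cannot exclude that the MC occasionally jumps to a uniformly random state. Let $\eta=1/(4L)$. Let $M^\eta$ have the initial probabilities of $M$ and the transition probabilities $(1-\eta)Q(u,v)+\eta/n$.

**Lemma 5.1.1** Let $L\ge1$ and let $B$ be an empirical bound on $SC$. Then $P_M(B>SC(M^\eta))\le\sqrt\alpha$ for every $M$.

**Proof** Every sequence of length $l$ satisfies
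$$P_{M^\eta}(s)\ge(1-\eta)^lP_M(s)\ge e^{-2\eta l}P_M(s)=\sqrt\alpha\,P_M(s).$$
Under $M^\eta$, the event $B>SC(M^\eta)$ has probability at most $\alpha$. ∎

It remains to bound the sample complexities of $M^\eta$.

## 5.2 Transition probabilities

We say that a MC is *$h$-connected* if for all states $x,u$, when started at $x$ it visits $u$ at one of the times $1,\dots,h$ with probability at least $1/2$.

**Lemma 5.2.1** If $M$ is $h$-connected, then $SD_Q(M)\le Ch\epsilon^{-2}\ln(1/\delta)$. If every MC in $\mathcal N(M)$ is $h$-connected, then $SL_Q(M)\le Ch\epsilon^{-2}\ln(n/\delta)$.

**Proof** By Hoeffding's inequality, a sequence of length $4kh+1$ from an $h$-connected MC contains $k$ steps out of $u$ (loops included), except with probability $e^{-k/2}$. In any MC, the successors of the first $k$ visits to $u$ are independent draws from row $u$. Let $\hat Q(u,\cdot)$ be their empirical distribution.

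Given $M_1$, choose $(u,v)$ with $|Q(u,v)-Q_1(u,v)|\ge\epsilon$. Decide for $M$ exactly when the sequence contains these $k$ steps and $|\hat Q(u,v)-Q(u,v)|<\epsilon/2$. Under either MC the error probability is at most $e^{-k/2}+2e^{-k\epsilon^2/2}$. Take $k=\lceil C\epsilon^{-2}\ln(1/\delta)\rceil$.

To learn, take $k=\lceil C\epsilon^{-2}\ln(n/\delta)\rceil$. By a union bound, with probability at least $1-\delta$ all rows of $\hat Q$ are available and all entries are within $\epsilon/5$ of the truth. Return any member of $\mathcal N(M)$ whose entries are within $\epsilon/5$ of $\hat Q$. ∎

## 5.3 Stationary edge probabilities

**Lemma 5.3.1** Suppose that all entries of $Q$ are at least $\beta/n$, where $\beta\in(0,1]$. Then
$$SL_\sigma(M)\le\frac{C\ln(1/\delta)}{\beta\epsilon^2},\qquad SD_\sigma(M)\le\frac{C(n+\epsilon^{-2})\ln(1/\delta)}{\beta}.$$

**Proof** Let $e_i=(s_{i-1},s_i)$, and let $\zeta_i$ be the indicator vector of $e_i$ minus the vector of stationary edge probabilities. Each step contracts total variation distance by a factor $1-\beta$. Hence for $j>i$,
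$$\big\|E[\zeta_j\mid s_0,\dots,s_i]\big\|_1\le2(1-\beta)^{j-i-1}.$$
Also $\|\zeta_i\|_\infty\le1$ and $\|\zeta_i\|_2^2\le2$. So from any initial state,
$$E\Big\|\sum_{i\le w}\zeta_i\Big\|_2^2\le6w/\beta.\tag{5.1}$$
Put $w=\lceil C/(\beta\epsilon^2)\rceil$ with $C$ large.

*Learning.* Every member of $\mathcal N(M)$ satisfies (5.1) with $\beta/2$ in place of $\beta$. So in a block of $w$ steps, all edge frequencies are within $\epsilon/5$ of the truth with conditional probability at least $3/4$. Take coordinatewise medians over $\lceil8\ln(1/\delta)\rceil$ blocks. By Lemma 4.2.2, they are all within $\epsilon/5$ of the truth with probability at least $1-\delta$. Return any member of $\mathcal N(M)$ whose stationary edge probabilities are within $\epsilon/5$ of the medians.

*Distinguishing.* Given $M_1$, let $f$ be the indicator of an edge or of its complement, chosen so that its stationary means under $M$ and $M_1$ satisfy $\mu_1-\mu\ge\epsilon$. Let $g(x)=\sum_{i\ge1}E_x[f(e_i)-\mu]$ be the usual solution of the Poisson equation. Under $M$,
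$$\sum_{i\le t}(f(e_i)-\mu)+g(s_t)-g(s_0)\tag{5.2}$$
is a martingale, and $|g|\le1/\beta$. By (5.1) and Doob's inequality, there is an absolute constant $C'$ with
$$E\max_{t\le w}\Big|\sum_{i\le t}(f(e_i)-\mu)\Big|^2\le C'w/\beta.$$
Let $b=\epsilon w/10\ge1$ and $S_t=\sum_{i\le t}(f(e_i)-\mu_1)$. Let $A$ be the event that $S_t<b$ for all $t\le w$ and $S_w\le-9b$. By Markov's inequality and the choice of $w$, the event $A$ has probability at least $7/8$ under $M$, from any initial state.

Define $g_1$ for $M_1$ in the same way, and let $u$ maximize $g_1$. When $M_1$ starts at $u$, the sum $S_t$ is at least the martingale (5.2) of $M_1$. Let $\tau$ be the minimum of $w$ and the first time at which $S_t\ge b$. Then
$$0\le E\,S_\tau\le(b+1)-9b\,P(A),$$
so $P(A)\le2/9$.

Divide the sequence into trials of $\lceil3n/\beta\rceil+w$ steps. A trial succeeds if it visits $u$ within its first $\lceil3n/\beta\rceil$ steps and $A$ holds for the $w$ steps after the first such visit. The conditional probability of success is at least $(1-e^{-3})\cdot\frac78>\frac34$ under $M$, and at most $\frac14$ under $M_1$. Take the majority of $\lceil8\ln(1/\delta)\rceil$ trials. ∎

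**Theorem 5.3.2** Let $L\ge1$. Let $SC$ be any of the four sample complexities, and let $R$ be its entry in Table 1.1. For every empirical bound $B$ on $SC$ and every MC $M$,
$$P_M(B>CR)\le\sqrt\alpha.$$

**Proof** All transition probabilities of $M^\eta$ are at least $\eta/n$. Hence every member of $\mathcal N(M^\eta)$ is $\lceil2n/\eta\rceil$-connected. Lemmas 5.2.1 and 5.3.1 give $SC(M^\eta)\le CR$. Apply Lemma 5.1.1. ∎

# 6 The Tree Test

## 6.1 Definitions

The test has a depth $D\ge2$ and reads a sequence of length $2T$. Let $i_0\ge10$ be an integer. It will be fixed as an absolute constant after Lemma 6.3.1, and until then the constants $C$ do not depend on it. Put
$$K_j=(i_0+D-j)^6\quad(1\le j\le D),\qquad\gamma=\sum_{i\ge i_0}i^{-6/5}.$$
Then $K_j/2\le K_{j+1}<K_j$ and $\sum_jK_j^{-1/5}\le\gamma$. Also $\gamma\to0$ as $i_0\to\infty$. We assume that
$$T\ge10^5\sum_jK_j.\tag{6.1}$$
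Define
$$a_j=\frac{K_{j+1}}{K_j+K_{j+1}},\quad b_j=\frac{a_j^2}2\quad(j<D),\qquad a_D=\frac13,\quad b_D=\frac19.$$
For all $j$ we have $1/3\le a_j\le1/2$ and $b_j\le1/8$.

**Parsing.** Let $r=s_0$. We keep a stack that initially holds $r$, at depth $0$. Its top is always the current state. Suppose that the top is $x$, at depth $j$, and that the next state is $z$.

- If $j=0$, do nothing when $z=r$, and otherwise push $z$.
- If $j\ge1$ and $z$ is the state directly below $x$, pop $x$.
- If $j\ge1$ and $z$ is any other state, record $z$ as a *choice*. If $j<D$, also push $z$.

The parse *fails* if it pushes a state that is already on the stack, or if a choice at depth $D$ is not a loop. It *ends* when the stack returns to depth $0$ for the $K_1$-th time.

Every push opens a *call*. A call has a depth $j$, a state $x$, and a *caller* $y$, which is the state below $x$. It also has the list $W_1,\dots,W_\xi$ of choices recorded while it was on top. Its *score* is
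$$\begin{aligned}Y={}&\mathbf 1[\xi\ge2]-2a_j\mathbf 1[\xi\ge1]+a_j^2\\&+\mathbf 1[\xi\ge4,\,W_1=W_2,\,W_3=W_4]-2b_j\mathbf 1[\xi\ge2,\,W_1=W_2]+b_j^2.\end{aligned}$$
Note that $|Y|\le3$. Let $Z_j$ be the number of calls of depth $j$, and let $Y_j$ be the sum of their scores.

**Definition 6.1.1** The *tree test* accepts if all of the following hold.

- **(T1)** The parse ends by time $T$ without failing.
- **(T2)** For each $j$, we have $Z_j\le2K_j$ and $Y_j\le K_j^{3/5}$, and every call of depth $j$ has $\xi\le K_j^{1/5}$.
- **(T3)** At least $K_D/10$ calls of depth $D$ have $\xi=1$.
- **(T4)** At most $J=10^4K_D$ of the $2T$ steps are loops at states other than $r$.

The test only compares states for equality, so it does not depend on their names.

**The forest of calls.** Fix any MC and an initial state $r$. We construct a random forest level by level.

- There are $K_1$ nodes of depth $1$. Their caller is $r$, and their states are independent draws from $Q(r,\cdot)$ conditioned to differ from $r$.
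- A node with state $x$ and caller $y$ receives its own infinite sequence of independent draws from $Q(x,\cdot)$. Its choices are the draws that precede the first $y$. There may be infinitely many.
- If the node has depth less than $D$, each choice $z$ creates a child with state $z$ and caller $x$.

We may generate the MC by reading these draws in depth-first order. Separate coins decide the loops at depth $0$, and fresh draws are used once the parse ends or fails. No draw is read twice, so the resulting sequence has law $P_r$. On the event (T1), the calls are exactly the nodes of the forest. We use $Z_j$ and $Y_j$ for the forest as well.

Let $\mathcal F_j$ be generated by the states of the nodes of depth $1$ and the choices of all nodes of depth less than $j$. For a node $v$ of depth $j$ with state $x$ and caller $y$, put
$$a(v)=1-Q(x,y),\qquad b(v)=\sum_{z\ne y}Q(x,z)^2.$$
Given $\mathcal F_j$, the scores at depth $j$ are independent. The four indicators in the score of $v$ have means $a(v)^2$, $a(v)$, $b(v)^2$ and $b(v)$. Therefore
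$$E[Y(v)\mid\mathcal F_j]=(a(v)-a_j)^2+(b(v)-b_j)^2=:d(v).\tag{6.2}$$
We call $d(v)$ the *defect* of $v$. Defects are nonnegative, so deviations at different states cannot cancel.

## 6.2 Example

For $n\ge2^D$, the *tree MC* is defined as follows. Its states are a state $r$, the $2^D-1$ vertices of a complete binary tree with levels $1,\dots,D$, and $n-2^D$ spare states. The parent of the level-$1$ vertex is $r$.

- A vertex of level $j<D$ moves to each child with probability $a_j/2$, and otherwise to its parent.
- A leaf loops with probability $1/3$, and otherwise moves to its parent.
- The state $r$ moves to the level-$1$ vertex with probability $100K_1/T$ and to each spare state with probability $1/(1000nT)$. Otherwise it loops.
- A spare state moves to $r$.

This MC is ergodic and reversible. Its initial probabilities are the stationary ones.

**Lemma 6.2.1** The tree test accepts a sequence of the tree MC with probability at least $0.96-C\gamma$.

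**Proof** A call of depth $j<D$ has a geometric number of children, with mean $\lambda_j=a_j/(1-a_j)=K_{j+1}/K_j$ and variance at most $2\lambda_j$. So an excursion from $r$ into the tree has on average $K_j/K_1$ calls of depth $j$ and $K_D/(2K_1)$ loops. Its mean length is at most $3\sum_jK_j/K_1$. By (6.1),
$$\frac{1-\sigma[r]}{\sigma[r]}\le\frac{300\sum_jK_j}{T}+\frac1{1000T}<0.01.$$
Thus $s_0=r$ with probability at least $0.99$. From $r$, a spare state is entered within $2T$ steps with probability at most $0.002$. At a total cost of $0.012$, we may therefore start at $r$ and replace the moves to spare states by loops. The parse then never fails.

The mean duration of the parse is at most $T/100+3\sum_jK_j$. So (T1) fails with probability at most $0.011$. The mean number of excursions begun in $2T$ steps is at most $200K_1$, and on average they contain at most $100K_D$ loops in total. So (T4) fails with probability at most $0.01$.

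The sequence $Z_j/K_j$ is a martingale that starts at $1$. Its increment from $j$ to $j+1$ has variance at most $2/K_{j+1}$. By Kolmogorov's inequality, all its terms lie in $[0.9,1.1]$, except with probability $200\gamma$.

All defects are zero, so Chebyshev's inequality gives $P(Y_j>K_j^{3/5})\le9K_j^{-1/5}$. Some node of depth $j$ has $\xi>K_j^{1/5}$ with probability at most $K_j2^{-K_j^{1/5}}\le CK_j^{-1/5}$. Summing over $j$ takes care of (T2).

Finally, each node of depth $D$ independently has $\xi=1$ with probability $2/9$. When $Z_D/K_D\in[0.9,1.1]$, condition (T3) fails with probability at most $C/K_D\le C\gamma$. ∎

## 6.3 An arbitrary concept MC

We now show what acceptance implies when nothing is assumed about the MC. The main step is that the deepest calls cannot be confined to a small set of states.

**Lemma 6.3.1** For every MC, every initial state $r$ and every set $U$ of states,
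$$P_r\big(\text{(T1), (T2), and at least }K_D/20\text{ calls of depth }D\text{ have their state in }U\big)\le20\sqrt{|U|/2^{D-1}}+C\gamma.$$

**Proof** We work with the forest.

*Step 1: the defects are small.* Let $\Delta_j$ be the sum of the defects at depth $j$. Let $H_j$ be the event that

- $Z_i\le2K_i$ and $\Delta_i\le2K_i^{3/5}$ for all $i\le j$, and
- every node of depth $i<j$ has $\xi\le K_i^{1/5}$.

Then $H_j\in\mathcal F_j$ and $H_{j+1}\subseteq H_j$. If (T1) and (T2) hold and $H_D$ does not, then some $j$ has $Z_j\le2K_j$ and $\Delta_j-Y_j>K_j^{3/5}$. By (6.2) and Chebyshev's inequality given $\mathcal F_j$,
$$P_r\big(\text{(T1), (T2), and not }H_D\big)\le\sum_j18K_j^{-1/5}\le18\gamma.\tag{6.3}$$

*Step 2: a small defect identifies the caller.* For each state $x$, fix a state $p(x)$ that maximizes $Q(x,\cdot)$. Call a node *regular* if its defect is at most $1/400$. A regular node with state $x$ and caller $y$ has $Q(x,y)\ge0.45$. Every other entry of row $x$ is at most $\sqrt{1/8+1/20}<0.42$. Hence
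$$y=p(x)\quad\text{for every regular node.}\tag{6.4}$$
On $H_j$, at most $800K_j^{3/5}$ nodes of depth $j$ are irregular.

*Step 3: a potential.* Let $p^k$ denote the $k$-th iterate of $p$. Define
$$w_j(x)=2^{-(D-j)}\big|\{u\in U:p^{D-j}(u)=x\}\big|,\qquad\varphi_j(x)=\min\{1,\sqrt{w_j(x)}\}.$$
Since $p$ is a function,
$$\sum_{z:\,p(z)=x}w_{j+1}(z)=2w_j(x).\tag{6.5}$$
Let $\Phi_j$ be the sum, over the nodes of depth $j$, of $\varphi_j$ at the state of the node. Then $\Phi_D$ is the number of nodes of depth $D$ with state in $U$, and
$$\Phi_1\le K_1\sqrt{|U|/2^{D-1}}.\tag{6.6}$$

Let $v$ be a regular node of depth $j<D$, with state $x$ and caller $y$. Write $a=a(v)$ and $b=b(v)$. Let $X(v)$ be the sum of $\varphi_{j+1}(z)$ over those choices $z$ of $v$ that satisfy $p(z)=x$. Each state $z\ne y$ is chosen $Q(x,z)/(1-a)$ times on average, so
$$E[X(v)\mid\mathcal F_j]=\frac1{1-a}\sum_{z\ne y,\ p(z)=x}Q(x,z)\varphi_{j+1}(z).$$
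The sum is at most $a$. By the Cauchy–Schwarz inequality and (6.5), it is also at most $\sqrt{2b\,w_j(x)}$. Hence
$$E[X(v)\mid\mathcal F_j]\le\frac{\max\{a,\sqrt{2b}\}}{1-a}\,\varphi_j(x)\le\frac{K_{j+1}}{K_j}\varphi_j(x)+C\sqrt{d(v)}.\tag{6.7}$$
The last inequality uses $a_j/(1-a_j)=K_{j+1}/K_j$, $1-a\ge0.45$, $|a-a_j|\le\sqrt{d(v)}$, and
$$|\sqrt{2b}-a_j|=\frac{2|b-b_j|}{\sqrt{2b}+a_j}\le6\sqrt{d(v)}.$$

*Step 4: summing over the levels.* By (6.4), every regular child of a regular node $v$ is counted in $X(v)$. Every other node of depth $j+1$ is irregular or is the child of an irregular node. So on $H_{j+1}$,
$$\Phi_{j+1}\le\sum_{v\text{ regular of depth }j}X(v)+800K_{j+1}^{3/5}+800K_j^{4/5}.$$
On $H_j$, the sum of $\sqrt{d(v)}$ over depth $j$ is at most $\sqrt{Z_j\Delta_j}\le2K_j^{4/5}$. Since $X(v)\ge0$ and $H_{j+1}\subseteq H_j\in\mathcal F_j$, inequality (6.7) yields
$$E[\Phi_{j+1}\mathbf 1_{H_{j+1}}]\le\frac{K_{j+1}}{K_j}E[\Phi_j\mathbf 1_{H_j}]+CK_j^{4/5}.$$
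Divide by $K_{j+1}\ge K_j/2$, sum over $j$, and use (6.6):
$$E[\Phi_D\mathbf 1_{H_D}]/K_D\le\sqrt{|U|/2^{D-1}}+C\gamma.$$
Markov's inequality and (6.3) finish the proof. ∎

We now fix $i_0$ so large that the terms $C\gamma$ in Lemmas 6.2.1 and 6.3.1 are at most $0.05$. From here on $K_D$ and $J$ are absolute constants, and (6.1) holds whenever $T\ge CD^7$.

Next we identify the states that are hard to learn. Fix $r$ and let $c_0=10^{-3}$. A stretch of $T$ steps is *quiet* if it visits $r$ and contains at most $J$ loops at states other than $r$.

**Definition 6.3.2** $G_r$ is the set of states $u\ne r$ such that

1. $Q(u,u)\ge c_0$;
2. $Q(u,v)\ge c_0$ for some $v\ne u$;
3. $P_u(\text{the first }T\text{ steps are quiet})\ge c_0$.

**Lemma 6.3.3** If $P_r(\text{the tree test accepts})>1/4$, then $|G_r|\ge10^{-5}2^D$.

**Proof** Consider a push of a state $u$ at depth $D$, with caller $y$, at which the parse does not fail. Then $u\ne r$ and $u\ne y$. Call the push *deceptive* if $u\notin G_r$, the next two states are $u,y$, and the next $T$ steps are quiet.

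A state $u\ne r$ outside $G_r$ violates one of the three conditions. So each push is deceptive with conditional probability at most $c_0$, given the sequence up to that push. By Markov's inequality, at least $K_D/20$ of the first $2K_D$ pushes at depth $D$ are deceptive with probability at most $40c_0=0.04$.

Suppose that the test accepts. By (T1) and (T4), the $T$ steps after each push are quiet. Hence each call counted in (T3) either has its state in $G_r$ or was opened by a deceptive push. One of these two kinds occurs at least $K_D/20$ times. Lemma 6.3.1 gives
$$\tfrac14<0.04+20\sqrt{|G_r|/2^{D-1}}+0.05,$$
and the claim follows. ∎

The concept MC might have a mode of behavior that the training sequence never entered, in which $G_r$ is visited often. The next lemma excludes this, since it holds from every initial state.

**Lemma 6.3.4** Let $\rho_m$ be the first time $t\ge m$ with $s_t=r$. From every initial state,
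$$E\big|\{t<\rho_m:s_t\in G_r\}\big|\le C(m/T+2).$$

**Proof** Let $t_i$ be the time at which the sequence completes its $((i-1)(J+1)+1)$-th loop at a state of $G_r$. Call $i$ *successful* if the $T$ steps after $t_i$ are quiet. Given the sequence up to $t_i$, this has probability at least $c_0$.

If $i$ is successful, then $t_{i+1}>t_i+T$ and $r$ is visited during $(t_i,t_i+T]$. So at most $m/T+1$ successful indices have $t_i<m$, and at most one has $m\le t_i\le\rho_m$. The event $t_i\le\rho_m$ is determined at time $t_i$. Therefore $I=|\{i:t_i\le\rho_m\}|$ satisfies $c_0E[I]\le m/T+2$.

At most $(J+1)I$ loops at $G_r$ are completed by time $\rho_m$. Each visit to $G_r$ is followed by a loop with conditional probability at least $c_0$. So the mean number of visits before $\rho_m$ is at most $(J+1)(m/T+2)/c_0^2$. ∎

Dividing by $m$ and letting $m\to\infty$ shows that $G_r$ has stationary probability at most $C/T$. Together with Lemma 6.3.3 this gives the following.

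**Corollary 6.3.5** Suppose that a MC, with any finite number of states, passes the tree test with probability more than $1/4$ from some initial state. Then it has a set of at least $10^{-5}2^D$ states whose total stationary probability is at most $C/T$.

For large $l$ we may take $T=\lfloor l/2\rfloor$ and $D$ of order $l^{1/7}$. A sequence of length $l$ from the tree MC then certifies the existence of $\exp(cl^{1/7})$ states.

# 7 Attaining the Ceilings

In this section $n\ge n_0$ and $\epsilon\le\epsilon_0$, for suitable absolute constants $n_0$ and $\epsilon_0\le c_0/2$.

## 7.1 Bounds from the tree test

**Lemma 7.1.1** Let $D=\lfloor\log_2n\rfloor$. Suppose that the MC $M$ on $n$ states passes the tree test with probability more than $1/4$ from some state $r$. Then, whatever its initial probabilities,
$$SD_Q(M)\ge\frac{cnT\ln(1/\delta)}{\epsilon^2},\qquad SL_Q(M)\ge\frac{cnT\ln(n/\delta)}{\epsilon^2},\qquad SD_\sigma(M)\ge cnT\ln(1/\delta).$$

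**Proof** Write $G=G_r$. By Lemmas 6.3.3 and 6.3.4, $|G|\ge cn$ and
$$\frac1{|G|}\sum_{u\in G}E_M[N_u(m)]\le\frac{C(m/T+2)}n.\tag{7.1}$$
For each $u\in G$ choose $v$ as in Definition 6.3.2. Let $M_u$ be the two-edge perturbation of $M$ that moves probability $\epsilon$ from $(u,v)$ to $(u,u)$. Then $M_u\in\mathcal N(M)$ and $dist_Q(M,M_u)=\epsilon$. For the pair $M,M_u$, in either order, the sum in (4.3) is at most $3\epsilon^2/c_0$.

*Case 1, one perturbation.* Let $m$ be $SD_Q(M)$ or $SL_Q(M)$. By definition or by Lemma 4.2.1, $M$ is distinguishable from each $M_u$ at length $m$. Choose $u\in G$ to minimize $E_M[N_u(m)]$. Then (4.1), (4.3) and (7.1) give
$$m/T+2\ge cn\epsilon^{-2}\ln(1/\delta).$$
The right side is at least $4$ when $n\ge n_0$. So $m\ge cnT\epsilon^{-2}\ln(1/\delta)$.

*Case 2, all perturbations together.* Let $m=SL_Q(M)$. We first show that
$$E_{M_u}[N_u(m)]\le4E_M[N_u(m)].\tag{7.2}$$
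The time of the first visit to $u$ has the same law under both MCs. So it suffices to compare $E[N_u(t)]$ for $t\ge1$, starting at $u$. Let $\tau$ be the return time to $u$. Wald's identity, applied to the return times truncated at $t$, gives
$$t\le E[N_u(t)]\cdot E[\min\{\tau,t\}]\le2t$$
for each of the two MCs. The perturbation affects only the first step of a return path, and it reduces no probability by more than half. Hence it reduces $E[\min\{\tau,t\}]$ by at most half. This proves (7.2).

Let $A_u$ be the event that the learned MC is at distance less than $\epsilon/2$ from $M_u$. These events are disjoint, and $P_{M_u}(A_u)\ge15/16$. By Markov's inequality, there is $u\in G$ such that $P_M(A_u)\le3/|G|$ and $E_M[N_u(m)]$ is at most three times the average in (7.1). For this $u$, (4.2), (4.3) and (7.2) give
$$\frac{C\epsilon^2(m/T+2)}n\ge\frac{15}{16}\ln\frac{|G|}3-\ln2\ge\frac12\ln n.$$
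Thus $m\ge cnT\epsilon^{-2}\ln n$. With Case 1 this proves the bound on $SL_Q$.

*Case 3, stationary edge probabilities.* Let $m_0=\lfloor c_1nT\rfloor$, where $c_1$ is a small absolute constant. Apply Lemma 6.3.4 once from $\iota$ and once from $r$, add the two bounds, and average over $G$. We obtain $u\in G$ whose mean number of visits before $\rho_{m_0}$ is at most $1/2$ from both starts.

Divide the sequence into stages. Each stage ends at the first time that the sequence is at $r$ and the stage has lasted at least $m_0$ steps. By the strong Markov property, $u$ is avoided at all times $t<km_0$ with probability at least $2^{-k}$.

Form $M_1$ by multiplying the off-diagonal entries of row $u$ by a small $\theta>0$ and giving the remaining probability to the loop. As $\theta\to0$ we have $\sigma_1(u,u)\to1$, whereas $\sigma(u,u)\le1-c_0$. So $dist_\sigma(M,M_1)\ge\epsilon$ for small $\theta$.

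The two MCs give equal probability to each sequence that makes no step from $u$. Hence at any length up to $km_0$, every decision function errs with probability at least $2^{-k-1}$. For $k=\lfloor\log_2(1/\delta)\rfloor-2$ this exceeds $\delta$. ∎

## 7.2 The cycle test

The term $L\epsilon^{-2}$ for stationary edge probabilities comes from a simpler test. Let $T\ge10^4n$ and $q=\lceil T/10^4\rceil$. The *cycle test* accepts if $s_0=\dots=s_q$ and the first excursion away from $r=s_0$

- visits all the other states,
- spends at least $q$ time units outside $r$, and
- ends by time $T$.

The *cycle MC* moves around a directed cycle of $n$ states. Two of the states loop with probability $1-100/T$, and the others move on immediately. Its initial probabilities are the stationary ones.

**Lemma 7.2.1** The cycle MC passes the cycle test with probability at least $0.9$. If a MC $M$ on $n$ states passes it with probability more than $1/4$ from some state $r$, then both $SD_\sigma(M)$ and $SL_\sigma(M)$ are at least $cT\epsilon^{-2}\ln(1/\delta)$.

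**Proof** The cycle MC starts outside the two looping states with probability at most $50n/T\le0.005$. Each looping state is left too early with probability at most $100q/T\le0.02$. A full lap has mean length at most $T/50+n\le0.021T$, so it exceeds $T$ with probability at most $0.021$. This proves the first claim.

For the second claim, let $p=1-Q(r,r)$, and let $\bar t$ be the mean time spent outside $r$ in an excursion. The hypothesis gives $(1-p)^q>1/4$, $pT>1/4$ and $\bar t\ge q/4$. In particular $p\le2/q\le1/2$.

Apply the strong Markov property at the first visit to a state $x\ne r$. It shows that from $x$ the MC reaches $r$ within $T$ steps with probability more than $1/4$. This holds for every $x\ne r$, so $\bar t\le4T$. Hence $z=p\bar t$ lies between two positive absolute constants, and
$$\sigma(r,r)=\frac{1-p}{1+z}.$$

Form $M_1$ by multiplying the off-diagonal entries of row $r$ by $1-\kappa\epsilon$ and giving the remaining probability to the loop. This does not change $\bar t$. For a suitable absolute constant $\kappa$,
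$$\sigma_1(r,r)-\sigma(r,r)\ge\frac{\kappa\epsilon z}{2(1+z)^2}\ge\epsilon.$$
Choose $\epsilon_0\le1/(2\kappa)$, so that $M_1\in\mathcal N(M)$. By (4.3), the divergence at length $m$ is at most $3mp\kappa^2\epsilon^2\le Cm\epsilon^2/T$. Apply (4.1) and Lemma 4.2.1. ∎

## 7.3 The empirical bounds

**Theorem 7.3.1** Let $n\ge n_0$, $\epsilon\le\epsilon_0$ and $\alpha,\delta\le1/16$. Let $SC$ be one of the four sample complexities, and let $R$ be its entry in Table 1.1. Assume that

- $L\ge C\ln^7n$, if $SC$ is $SD_Q$ or $SL_Q$;
- $L\ge Cn$, if $SC$ is $SD_\sigma$ or $SL_\sigma$.

Then there are an empirical bound $B$ on $SC$ and a MC $M$ on $n$ states with
$$P_M(B\ge cR)\ge0.8.$$
The bound is calculated in one pass over the training sequence and does not depend on the names of the states. For $SD_\sigma$, the same conclusion with $nL\ln(1/\delta)$ in place of $R$ holds as soon as $L\ge C\ln^7n$.

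**Proof** Let $k=\lceil8\ln(1/\alpha)\rceil$ and $T=\lfloor l/(2k)\rfloor\ge L/20$. Use the tree test with $D=\lfloor\log_2n\rfloor$ for $SD_Q$ and $SL_Q$, and the cycle test for $SL_\sigma$. For $SD_\sigma$, use the tree test if $n\ge\epsilon^{-2}$ and the cycle test otherwise. For the last assertion use the tree test. In each case the assumption on $L$ gives the required lower bound on $T$.

Let $b$ be the lower bound on $SC$ that Lemma 7.1.1 or Lemma 7.2.1 attaches to the chosen test. It has the claimed order. Run the test on $k$ consecutive blocks of $2T$ steps. Put $B=b$ if at least half of the blocks are accepted, and $B=0$ otherwise.

Let $M$ be any MC. If $SC(M)\ge b$, then $B$ never exceeds $SC(M)$. If $SC(M)<b$, then the test accepts with probability at most $1/4$ from every initial state. Lemma 4.2.2 then gives $P_M(B>0)\le e^{-k/8}\le\alpha$. So $B$ is an empirical bound.

Now let $M$ be the tree MC or the cycle MC, according to the test. It is stationary, so each block is rejected with probability at most $0.1$. By Markov's inequality, more than half of the blocks are rejected with probability at most $0.2$. ∎

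Theorems 5.3.2 and 7.3.1 solve Problem 1, up to absolute constants, in the stated ranges.

The same two arguments apply to the least stationary state probability. For $L\ge C\ln^7n$, Corollary 6.3.5 and the vote above give an upper confidence bound of level $1-\alpha$ that equals $C/(nL)$ on the tree MC with probability at least $0.8$. All stationary probabilities of $M^\eta$ are at least $1/(4nL)$. So by the proof of Lemma 5.1.1, no such bound falls below $1/(4nL)$ with probability more than $\sqrt\alpha$.

# 8 Markov Chains vs. Independent Samples

A MC is *memoryless* if every row of $Q$ equals $\iota$. A sample of size $l$ from a distribution is within total variation distance $1/10$ of a sample from a random list of $10l^2$ of its values. This familiar birthday argument shows that independent samples certify only $O(l^2)$ possible values. We use it to show that the factor $n$ in Theorem 7.3.1 requires both memory and a sequence that is not too short.

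**Theorem 8.0.1** Let $l\ge1$. Suppose that $M$ is memoryless, or that $M$ is arbitrary and $(10l^2)^{l+2}\le\sqrt n$. Then every empirical bound $B$ on $SD_Q$ satisfies
$$P_M\Big(B>C(n+l\sqrt n)\,\epsilon^{-2}\ln(1/\delta)\Big)<\tfrac12.$$

**Proof** We first construct a random MC on a random subset $V'\subseteq V$ with two properties:

- all its transition probabilities are at least $c/(l\sqrt n)$;
- its law on sequences of length $l$, averaged over the construction, is within total variation distance $1/5$ of $P_M$.

*Case 1, $M$ is memoryless.* Call $v$ *light* if $\iota(v)<1/(l\sqrt n)$. The light states have total probability $\lambda\le\sqrt n/l$.

If $\lambda l\le1/20$, move this probability to a state that is not light. The law of the sequence changes by at most $(l+1)\lambda\le1/10$.

Otherwise let $K=\lceil10l^2\lambda^2\rceil\le410l^2\lambda^2$. Make $K$ independent draws from $\iota$ conditioned on the light states. Replace the light part of $\iota$ by giving each draw probability $\lambda/K\ge1/(410l\sqrt n)$. A sequence from the new distribution can be coupled with one from $M$ so that they agree unless some draw is used twice. This has probability at most $l^2\lambda^2/K\le1/10$.

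In both situations, take the memoryless MC of the new distribution, on its support $V'$.

*Case 2, $l$ is small.* Let $K=10l^2$. Replace $\iota$ and each row of $Q$ by the empirical distribution of $K$ independent draws from it. As before, the averaged law changes by at most $l^2/K=1/10$.

Let $V'$ be the set of states that the new MC can reach by time $l$. Then $|V'|\le K^{l+2}\le\sqrt n$. The rows of states that cannot be reached by time $l-1$ are never used, and we replace them by the uniform distribution on $V'$. Finally, mix every row with this uniform distribution, with weight $1/(10l)$. This changes the law by at most another $1/10$, and makes all entries at least $1/(10l\sqrt n)$.

*Adding the remaining states.* If $V'\ne V$, arrange $V\setminus V'$ in a directed path whose last state leads into $V'$. Let each state of $V'$ enter the path with probability $\beta=1/(10(l+n))$, and otherwise move as before. The law changes by at most $1/10$. Call the resulting ergodic MC on $V$ by the name $M'$.

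A *round* is a step from a state of $V'$, followed by the traversal of the path if it was entered. Its conditional mean length is at most $1+\beta n\le2$. It visits any prescribed state with conditional probability at least $\min\{\beta,c/(l\sqrt n)\}$. The first round begins within $n$ steps. So all mean hitting and return times of $M'$ are at most $C(n+l\sqrt n)$, and $M'$ is $h$-connected for some $h\le C(n+l\sqrt n)$.

By Lemma 5.2.1, every realization of $M'$ satisfies $SD_Q(M')\le C(n+l\sqrt n)\epsilon^{-2}\ln(1/\delta)$. Under each realization, $B$ exceeds this value with probability at most $\alpha$. Under $M$ it does so with probability at most $\alpha+3/10<1/2$. ∎

The second condition of the theorem holds for $l\le c\ln n/\ln\ln n$ and large $n$. In that range the ceiling for $SD_Q$ does not grow with $l$ at all. For fixed $\alpha$, growth proportional to $nl$ therefore begins somewhere between $\ln n/\ln\ln n$ and $\ln^7n$. We have not located this threshold, nor determined the right column of Table 1.1 for all $L<Cn$. The bounds of Theorem 7.3.1 have large constants and return $0$ on most MCs. Finding the best empirical bound for each individual MC remains open.
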